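# Maximally Dissipative Solutions of Multi-Rigid-Body Problems with Coulomb Friction and Redundant Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Trinkle studied the all-rolling rigid-body contact problem through a quasi-variational inequality (QVI), which is equivalent to it when the normal contact wrenches are linearly independent. We ask what this QVI describes when they are dependent. We show that it selects the Coulomb solutions whose statically indeterminate normal forces maximize dissipation. Under the feasibility-type condition of Pang and Trinkle, such a solution exists and is obtained as a limit of vanishing dilatancy. The rule extends to sliding contacts. Under two geometric conditions, which allow redundant contacts, it yields exactly one acceleration when friction is below an explicit threshold. Finally, on a flat patch with uniform friction and an interior center of pressure, the rule gives an exactly ellipsoidal limit surface if and only if the convex hull of the patch is a disk. A closed form for the contact wrench cone of a disk follows.

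**Key Words.** Rigid-body contact problem, Coulomb friction, redundant contacts, quasi-variational inequality, maximal dissipation, limit surface.

## 1 Introduction

A robot that pushes a box or stands on flat feet relies on more contact points than rigid-body mechanics can resolve. The equations of motion involve the resultant of the normal forces, but do not say how the contacts share it. Without friction this is harmless. With Coulomb friction, different ways of sharing the load give different accelerations, however small the friction coefficients are [8]. The small-friction uniqueness theorems of [4, 10, 18] exclude this situation by rank assumptions. In simulation, the choice among solutions is commonly left to the solver [3].

Pang and Trinkle [14] proved that the contact problem is solvable, under a feasibility-type condition, when all contacts are rolling. Their tool was a quasi-variational inequality (QVI). They showed that each solution of the QVI solves the contact problem, and proved the converse for independent normal wrenches. They established solvability of the QVI itself only when all contact wrenches are independent. The QVI is nevertheless defined for redundant contacts, where it can have fewer solutions than the contact problem. Which solutions does it keep? Does it always keep one, and does it remove the indeterminacy?

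This paper answers these questions. The QVI keeps the solutions in which the load is shared so as to maximize dissipation (Theorem 1). Under the condition of [14], one of these exists for arbitrary friction coefficients (Theorem 2). Suppose further that all contacts can separate simultaneously, and that no nonzero resultant of normal forces is also a resultant of tangential forces. Then, with rolling and sliding contacts alike, the rule determines the acceleration below an explicit friction threshold (Theorem 3). This covers a homogeneous cube on a table with friction coefficient up to 0.4.

On a circular patch with uniform friction, the rule turns out to be an ellipsoidal friction law. Laws of this form are widely used in robotics as approximations [12]. Here the ellipsoid is exact, and among convex patches with an interior center of pressure this happens only for disks (Theorem 4). As in [14], we treat a single instant without impacts and make no assertion about trajectories.

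## 2 The Contact Model with Redundant Contacts

We use the model of [14], in coordinates that make the inertia matrix the identity. There are $m$ contacts. At contact $i$, the normal force is $p_i$, the friction force is $z_i\in R^2$, and the friction coefficient is $\mu_i>0$. The sliding velocity $v_i\in R^2$ is given. The contact is *rolling* if $v_i=0$ and *sliding* otherwise.

Let $u\in R^d$ be the generalized acceleration, $a\in R^m$ the vector of normal relative accelerations, and $s_i\in R^2$ the tangential relative acceleration at contact $i$. The *contact problem* is to find $(p,z)$ such that

$$u=f+Np+Tz, \tag{1}$$

$$a=N^Tu+\beta,\qquad s_i=T_i^Tu+\gamma_i, \tag{2}$$

$$p\ge0,\qquad a\ge0,\qquad p^Ta=0, \tag{3}$$

$$z_i\in-\mu_ip_iE_i . \tag{4}$$

Here $T=[T_1\ \cdots\ T_m]$, and each $T_i$ has two columns. The set $E_i$ is $\{v_i/|v_i|\}$ if $v_i\neq0$, is $\{s_i/|s_i|\}$ if $v_i=0\ne s_i$, and is the closed unit disk otherwise. All norms are Euclidean. At a rolling contact, (4) is equivalent to

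$$|z_i|\le\mu_ip_i,\qquad z_i^Ts_i=-\mu_ip_i|s_i|. \tag{5}$$

In the notation of [14], with $M=\mathrm{diag}(M_{\rm obj},M_{\rm man})$, we have

$$u=M^{1/2}\begin{bmatrix}\ddot q\\-\ddot\theta\end{bmatrix},\qquad N=M^{-1/2}\begin{bmatrix}W_n\\J_n^T\end{bmatrix},$$

and $T$ is formed likewise from the tangential columns. The vector $f$ is the scaled load, and $\beta,\gamma$ are velocity product terms. For a system *at rest*, $\beta$, $\gamma$ and all $v_i$ vanish. Unless a particular system is named, these data are arbitrary.

### Load sharing

We call $Np$ the *normal resultant* and $Tz$ the *friction resultant*. For $w$ in the closed cone $\mathcal W\equiv NR^m_+$, define

$$\mathcal Q(w)\equiv\{p\ge0: Np=w\},\qquad \mathcal P(w)\equiv\operatorname{argmin}\{\beta^Tp: p\in\mathcal Q(w)\}.$$

For fixed $z$, conditions (1)–(3) form a linear complementarity problem in $p$. Its solution set is denoted $\mathrm{SOL}(z)$.

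**Lemma 1** *If $p\in\mathrm{SOL}(z)$, then $\mathrm{SOL}(z)=\mathcal P(Np)$.*

**Proof.** Every $p'\in\mathcal Q(Np)$ gives the same $u$ and $a$ as $p$, and
$$0\le a^Tp'=a^T(p'-p)=\beta^T(p'-p).$$
Thus $p\in\mathcal P(Np)$, and such a $p'$ belongs to $\mathrm{SOL}(z)$ exactly when it belongs to $\mathcal P(Np)$. Moreover, any $p'\in\mathrm{SOL}(z)$, with normal accelerations $a'$, satisfies $\|N(p-p')\|^2=(p-p')^T(a-a')\le0$. Hence it lies in $\mathcal Q(Np)$. Q.E.D.

**Example.** A thin rod of unit weight and unit moment of inertia rests on a table at the points $-1,0,1$, with its center of mass at $0$. Apply a torque $\tau>\mu$ about the vertical. For each $\lambda\in[0,1]$ there is a solution with normal forces $(\lambda/2,\,1-\lambda,\,\lambda/2)$ and angular acceleration $\tau-\mu\lambda$. So the acceleration is indeterminate for every $\mu>0$.

## 3 The Quasi-Variational Inequality Formulation

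In this section and the next, all contacts are rolling. Write $c=(p,z)$ and $G=[N\ \ T]$, and let $\mathcal F$ be the cone defined by $|z_i|\le\mu_ip_i$ for all $i$. Assumption (35) of [14] reads

$$c\in\mathcal F,\quad Gc=0\quad\Longrightarrow\quad\beta^Tp+\gamma^Tz\ge0. \tag{6}$$

It holds for every system at rest, and it implies that $\mathrm{SOL}(z)$ is nonempty for all $z$ [14, Section 4].

By Lemma 1, the vector $s=(s_i)$ does not depend on the choice of $p\in\mathrm{SOL}(z)$. Call it $F(z)$, and let

$$K(z)\equiv\{z' : \text{there is } p'\in\mathrm{SOL}(z)\text{ with }|z_i'|\le\mu_ip_i'\text{ for all }i\}.$$

The QVI $(K,F)$ of [14] asks for $z\in K(z)$ such that $F(z)^T(z'-z)\ge0$ for all $z'\in K(z)$.

We call a solution $(p,z)$ of the all-rolling problem *maximally dissipative*, or simply *maximal*, if

$$\sum_i\mu_ip_i|s_i|\ \ge\ \sum_i\mu_ip_i'|s_i|\qquad\text{for all }p'\in\mathcal P(Np). \tag{7}$$

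The accelerations $s_i$ are held fixed in this comparison.

**Theorem 1** *Suppose that all contacts are rolling and (6) holds. Then $z$ solves the QVI $(K,F)$ if and only if $(p,z)$ is a maximal solution of the contact problem for some $p$.*

**Proof.** Either statement provides $p\in\mathrm{SOL}(z)$ with $|z_i|\le\mu_ip_i$ for all $i$. Fix such a $p$. Minimizing $s^Tz'$ over each product of disks in $K(z)$ and using Lemma 1, we see that the variational inequality is equivalent to

$$\sum_is_i^Tz_i\le-\sum_i\mu_ip_i'|s_i|\qquad\text{for all }p'\in\mathcal P(Np). \tag{8}$$

Since $s_i^Tz_i\ge-\mu_ip_i|s_i|$ for every $i$, the case $p'=p$ of (8) is equivalent to (5). Given (5), condition (8) is the same as (7). Q.E.D.

For the rod, the QVI keeps only $\lambda=1$, which gives the least acceleration. This reflects a more general fact.

**Corollary 1** *If the system is at rest and $N^TT=0$, then a maximal solution has the least value of $\|u\|$ among all solutions of the contact problem.*

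**Proof.** Now $\mathrm{SOL}(z)$, the normal resultant $w$ and the convex set $K(z)$ are independent of $z$. Moreover, $F$ is the gradient of $\frac12\|f+w+Tz\|^2$. A solution of the QVI therefore minimizes $\|u\|$ over $K$, and every solution of the contact problem has $z\in K$. Q.E.D.

## 4 The All-Rolling Case

### A dilatant model

Suppose that slip forces the surfaces slightly apart. For $\varepsilon>0$, the *$\varepsilon$-dilatant problem* consists of (1), (2), (5) and

$$p_i\ge0,\qquad a_i-\varepsilon\mu_i|s_i|\ge0,\qquad p_i\,(a_i-\varepsilon\mu_i|s_i|)=0. \tag{9}$$

The value $\varepsilon=1$ gives the associated flow rule discussed by Drucker [7], which underlies Anitescu's convex relaxation [2]. The value $\varepsilon=0$ would give the contact problem.

The proof of the next lemma combines the fixed-point device of [1] with the normalization argument of [14, Theorem 5].

**Lemma 2** *Under (6), there is a bounded set that contains a solution of the $\varepsilon$-dilatant problem for every $\varepsilon\in(0,\frac12]$.*

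**Proof.** Let $A=G^TG$ and $b=G^Tf+(\beta,\gamma)$. For $\eta\in(0,1]$, consider the regularized problem consisting of (5), (9) and

$$(a,s)=(A+\eta I)c+b. \tag{10}$$

We first show that it is solvable. Given $\sigma\in R^m_+$, let $c(\sigma)$ minimize $\frac12c^T(A+\eta I)c+b^Tc+\sigma^Tp$ over $\mathcal F$. By strong convexity, $c(\sigma)$ is continuous in $\sigma$. With $(a,s)$ given by (10), the optimality conditions are

$$a_i+\sigma_i\ge\mu_i|s_i|,\qquad p_i(a_i+\sigma_i)+z_i^Ts_i=0 .$$

Summing the equations gives $\|c(\sigma)\|\le\|b\|/\eta$. Hence the continuous map $\sigma\mapsto((1-\varepsilon)\mu_i|s_i|)_i$ has bounded range in $R^m_+$, and it has a fixed point by Brouwer's theorem. At this point $a_i\ge\varepsilon\mu_i|s_i|$ and

$$p_i(a_i-\varepsilon\mu_i|s_i|)+(\mu_ip_i|s_i|+z_i^Ts_i)=0 .$$

Both summands are nonnegative, so (5) and (9) hold.

Next we bound the regularized solutions uniformly in $\varepsilon$ and $\eta$. Each of them satisfies $p^Ta+z^Ts=-(1-\varepsilon)\sum_i\mu_ip_i|s_i|\le0$, and therefore

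$$\|Gc\|^2\le\|b\|\,\|c\|. \tag{11}$$

Suppose that solutions $c^k$, with parameters $\varepsilon_k$ and $\eta_k$, satisfy $\|c^k\|\to\infty$ and $c^k/\|c^k\|\to\hat c$. Then $\hat c\in\mathcal F$, and $G\hat c=0$ by (11). Thus $b^T\hat c\ge0$ by (6). For large $k$ it follows that

$$\sum_i\big(\hat p_ia_i^k+\hat z_i^Ts_i^k\big)=\eta_k\,\hat c^Tc^k+b^T\hat c>0. \tag{12}$$

If $\hat p_i=0$, then $\hat z_i=0$ and the $i$-th term vanishes. If $\hat p_i>0$, then $p_i^k>0$ for large $k$, and by (5) and (9) the $i$-th term equals

$$|s_i^k|\left(\varepsilon_k\mu_i\hat p_i-\frac{\hat z_i^Tz_i^k}{\mu_ip_i^k}\right).$$

This is eventually zero unless $s_i^k\ne0$ infinitely often. In that case $|\hat z_i|=\mu_i\hat p_i$, so the fraction tends to $\mu_i\hat p_i$ and the bracket is eventually negative. All terms in (12) are therefore eventually nonpositive, a contradiction.

Finally, fix $\varepsilon$ and take an accumulation point as $\eta\to0$. It solves the $\varepsilon$-dilatant problem and obeys the same bound. Q.E.D.

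### Existence results

A small perturbation of the objective of a linear program selects among its optimal solutions [13]. Dilatancy has this effect on the program defining $\mathcal P(w)$.

**Lemma 3** *Let $c^k$ solve the $\varepsilon_k$-dilatant problem, where $\varepsilon_k>0$. If $\varepsilon_k\to0$ and $c^k\to c$, then $c$ is a maximal solution of the contact problem.*

**Proof.** The limit satisfies (1)–(3) and (5). Let $p'\in\mathcal P(Np)$ and $r=p'-p$. By Lemma 1, $Nr=0$ and $\beta^Tr=0$, so $r^Ta^k=0$ for all $k$.

For large $k$ we have $p^k+r/2\ge0$. Indeed, if $p_i>0$ the $i$-th component has a positive limit, and if $p_i=0$ then $r_i\ge0$. By (9),

$$0\le\sum_i\big(p_i^k+\tfrac12r_i\big)\big(a_i^k-\varepsilon_k\mu_i|s_i^k|\big)=-\frac{\varepsilon_k}{2}\sum_i\mu_ir_i|s_i^k| .$$

Dividing by $\varepsilon_k$ and passing to the limit gives (7). Q.E.D.

**Theorem 2** *If all contacts are rolling and (6) holds, then the contact problem has a maximal solution, and the QVI $(K,F)$ is solvable. No restriction on the rank of $G$ or on the size of the $\mu_i$ is needed.*

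**Proof.** Apply Lemma 3 to a convergent sequence of the solutions given by Lemma 2, with $\varepsilon_k\to0$. Then use Theorem 1. Q.E.D.

## 5 The Rolling-Sliding Case

We now allow sliding contacts. Let $\delta_i(u)$ be the right derivative of $\mu_i|v_i+ts_i|$ at $t=0$, with $s_i$ given by (2). That is,

$$\delta_i(u)=\mu_i|s_i|\ \text{ if } v_i=0,\qquad \delta_i(u)=\mu_i\,v_i^Ts_i/|v_i|\ \text{ if } v_i\ne0 .$$

We maximize first the dissipated power and then its rate of growth. Define

$$\mathcal X(w)\equiv\operatorname{argmax}\Big\{\sum_i\mu_ip_i|v_i| : p\in\mathcal P(w)\Big\}.$$

A solution $(p,z)$ is *maximal* if $p$ belongs to $\mathcal X(Np)$ and maximizes $\delta(u)^Tp'$ over $p'\in\mathcal X(Np)$. When all contacts are rolling, this is (7).

Let $L_n$ and $L_t$ be the column spaces of $N$ and $T$. Our two geometric assumptions are

$$p\ge0,\quad Np=0\quad\Longrightarrow\quad p=0, \tag{13}$$

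$$L_n\cap L_t=\{0\}. \tag{14}$$

By Gordan's theorem, (13) says that $N^Tu>0$ for some $u$.

Both assumptions hold whenever the contacts are grouped into flat patches whose relative twists can be prescribed independently, whatever the number of points in each patch. In that case the generalized force determines the wrench on each patch. On a flat patch, normal and tangential forces contribute to different components of this wrench, and nonnegative normal forces cannot cancel. Examples are a body on a plane and a tower of blocks.

Two constants enter the result. The first is the angle $\phi\in(0,\pi/2]$ between $L_n$ and $L_t$, defined by

$$\cos\phi=\max\{w^Tg: w\in L_n,\ g\in L_t,\ \|w\|\le1,\ \|g\|\le1\}.$$

We put

$$\psi(\phi)\equiv\begin{cases}2\sin\phi,&\phi\le\pi/4,\\ 1/\cos\phi,&\phi\ge\pi/4,\end{cases}\qquad\psi(\pi/2)\equiv\infty .$$

For the second, call an index set $B$ a *basis* if the corresponding columns of $N$ form a basis of $L_n$. For $w\in L_n$, let $p^B(w)$ be the vector supported in $B$ with $Np^B(w)=w$. Define

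$$\Lambda\equiv\max\Big\{\sum_i\mu_i\,|p_i^B(w)|\,|T_i^Ty| \ :\ B\text{ a basis},\ w\in L_n,\ \|w\|\le1,\ \|y\|\le1\Big\}.$$

This number is finite, and it scales linearly with the friction coefficients.

### Existence and uniqueness

Under (13), the sets $\mathcal Q(w)$, $\mathcal P(w)$ and $\mathcal X(w)$ are nonempty polytopes for all $w\in\mathcal W$. Hence

$$D(u;w)\equiv\max\{\delta(u)^Tp: p\in\mathcal X(w)\}$$

is a finite convex function of $u$. The maximizer can jump as $u$ varies. The next lemma shows that $D$ nevertheless satisfies a bilinear estimate. The first part of its proof is a version of the basis decomposition of Walkup and Wets [19].

**Lemma 4** *Assume (13). Let $w,w'\in\mathcal W$ and $u,u'\in R^d$, and let $y$ be the orthogonal projection of $u-u'$ onto $L_t$. Then*

$$|D(u;w)-D(u';w)-D(u;w')+D(u';w')|\le\Lambda\,\|w-w'\|\,\|y\| .$$

**Proof.** Fix $\alpha\in R^m$, and order the vectors $p\in R^m$ lexicographically by

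$$\Big(-\beta^Tp,\ \ \sum_i\mu_i|v_i|p_i,\ \ \alpha^Tp,\ \ p_1,\dots,p_m\Big).$$

This total order is preserved by translation and positive scaling. Let $p(w,\alpha)$ be the greatest element of $\mathcal Q(w)$. It maximizes $\alpha^Tp$ over $\mathcal X(w)$.

Let $I$ be the support of $p=p(w,\alpha)$. The columns of $N$ indexed by $I$ are independent. Otherwise $p\pm r\in\mathcal Q(w)$ for some $r\neq0$, and one of these two vectors exceeds $p$. Also, every $p'\ge0$ supported in $I$ is the greatest element of $\mathcal Q(Np')$. For if $p''$ were greater, then $p+t(p''-p')$ would lie in $\mathcal Q(w)$ and exceed $p$ for small $t>0$.

Consequently $\mathcal W$ is covered by finitely many closed convex cones, on each of which $p(\cdot,\alpha)$ coincides with one of the linear maps $p^B$. Subdividing the segment from $w'$ to $w$, we obtain

$$p(w,\alpha)-p(w',\alpha)\in\operatorname{conv}\{p^B(w-w'): B\text{ a basis}\}. \tag{15}$$

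Now let $\Delta=\delta(u)-\delta(u')$ and $\alpha_t=\delta(u')+t\Delta$. The convex function $t\mapsto\max\{\alpha_t^Tp:p\in\mathcal X(w)\}$ has the subgradient $\Delta^Tp(w,\alpha_t)$ at $t$, and similarly for $w'$. The expression to be estimated therefore equals

$$\int_0^1\Delta^T\big(p(w,\alpha_t)-p(w',\alpha_t)\big)\,dt .$$

Since $|\Delta_i|\le\mu_i|T_i^Ty|$, the result follows from (15) and the definition of $\Lambda$. Q.E.D.

We use this lemma in the classical scheme of freezing the normal load and seeking a fixed point [10]. Here only the resultant is frozen, and its distribution over the contacts remains free.

**Theorem 3** *Assume (13), (14) and $\Lambda<\psi(\phi)$. For all $f,\beta,\gamma$ and all sliding velocities, the contact problem has a maximal solution. All maximal solutions have the same acceleration $u$ and the same resultants $Np$ and $Tz$. These three vectors are Lipschitz continuous functions of $f$.*

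**Proof.** For $w\in\mathcal W$, consider the strongly convex program

$$\text{minimize }\ \tfrac12\|u-f\|^2+D(u;w)\quad\text{subject to }\ N^Tu+\beta\ge0. \tag{16}$$

It is feasible by (13). A feasible $u$ is its unique solution if and only if

$$u=f+N\hat p+g,\qquad \hat p\ge0,\qquad \hat p^T(N^Tu+\beta)=0,\qquad -g\in\partial_uD(u;w) \tag{17}$$

for some $\hat p$ and $g$.

The function $D(\cdot\,;w)$ is the maximum of the convex functions $\delta(\cdot)^Tp$ over the vertices $p$ of $\mathcal X(w)$. Also $\partial\delta_i(u)=\mu_iT_iE_i$, and each $E_i$ is convex. The last condition in (17) therefore means that $g=Tz$, where $(p,z)$ satisfies (4) and $p$ maximizes $\delta(u)^Tp$ over $\mathcal X(w)$. In particular $g\in L_t$. By (14), the vector $\Phi(w)\equiv N\hat p\in\mathcal W$ is uniquely determined.

*Fixed points.* A maximal solution $(p,z)$ satisfies (17) with $w=Np$, $\hat p=p$ and $g=Tz$. So $Np$ is a fixed point of $\Phi$, and $u$ solves (16). Conversely, let $\Phi(w)=w$, and take $(p,z)$ as in the preceding paragraph. Then (1) holds. Since $p\in\mathcal P(w)$ and $\hat p\in\mathcal Q(w)$,

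$$0\le p^Ta=w^Tu+\beta^Tp\le w^Tu+\beta^T\hat p=\hat p^Ta=0 .$$

Thus $(p,z)$ is a maximal solution.

*Contraction.* Write (17) for $w$ and for $w'$, and put

$$r=\Phi(w)-\Phi(w'),\qquad \xi=u-u'=r+(g-g').$$

Let $y$ and $r_1$ be the projections of $\xi$ and $r$ onto $L_t$, and let $r_2=r-r_1$. Then

$$\xi=y+r_2,\qquad\|r_1\|\le\|r\|\cos\phi,\qquad\|r_2\|\ge\|r\|\sin\phi .$$

Complementarity gives

$$r^T\xi=r_1^Ty+\|r_2\|^2\le0. \tag{18}$$

The subgradient inequalities give

$$(g-g')^T\xi\le D(u';w)-D(u;w)+D(u;w')-D(u';w').$$

Adding (18) and applying Lemma 4, we get

$$\|y\|^2+\|r_2\|^2=\|\xi\|^2\le\Lambda\|w-w'\|\,\|y\|. \tag{19}$$

Suppose $r\ne0$. By (18), $\cos\phi>0$ and the ratio $t=\|y\|/\|r\|$ is at least $\sin^2\phi/\cos\phi$. By (19),

$$\Lambda\|w-w'\|\ge\Big(t+\frac{\sin^2\phi}{t}\Big)\|r\| .$$

On the admissible range of $t$, the bracket is least at $t=\sin\phi$ if $\phi\le\pi/4$, and at the left endpoint otherwise. In both cases its minimum is $\psi(\phi)$. Hence $\Phi$ is a contraction of $\mathcal W$ with constant $\Lambda/\psi(\phi)$. Its unique fixed point determines $u$ by (16), and then $Tz$ by (1).

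*Dependence on $f$.* For fixed $w$, the solution $u$ of (16) is a proximal mapping of $f$, so both $u$ and $u-f$ are nonexpansive in $f$. Hence $\Phi(w)$ is Lipschitz in $f$ with constant $1/\sin\phi$, and the fixed point is Lipschitz in $f$. By (19), $u$ is also Lipschitz in $w$, with constant $\Lambda$. The last assertion follows. Q.E.D.

**Corollary 2** *Let the assumptions of Theorem 3 hold.*

(a) *If all contacts are rolling, then the accelerations of any solutions of the $\varepsilon$-dilatant problems converge, as $\varepsilon\to0$, to the acceleration of the maximal solutions.*

(b) *If the system is at rest, then that acceleration is zero if and only if $f+Gc=0$ for some $c\in\mathcal F$.*

**Proof.** By (13) and (14), the only $c\in\mathcal F$ with $Gc=0$ is $c=0$. So (6) holds, and $\|c\|$ is bounded on $\mathcal F$ by a multiple of $\|Gc\|$. Inequality (11), which holds also for $\eta=0$, then bounds all dilatant solutions with $\varepsilon\le\frac12$. Lemma 3 and uniqueness give (a). For (b), any $c\in\mathcal F$ with $f+Gc=0$ is a solution with $s=0$, and hence is maximal. The converse is immediate. Q.E.D.

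Thus, under these assumptions, the QVI predicts rest exactly for the loads that are weakly stable in the sense of [15].

### The role of the assumptions

**Proposition 1** (a) *If (13) fails, then for any friction coefficients there are data with no maximal solution.*

(b) *If (14) fails, then for any friction coefficients there is a load for which the system at rest has maximal solutions with different normal resultants.*

(c) *For each $\phi\in(0,\pi/2)$ there are data satisfying (13), (14) and $\Lambda=\psi(\phi)$ whose maximal solutions have infinitely many accelerations.*

**Proof.** (a) Take $\beta=0$ and all $v_i\ne0$. The power $\sum_i\mu_ip_i|v_i|$ is then unbounded on every $\mathcal P(w)$.

(b) Let $Np^0+Tz^0=0$ with $Np^0\ne0$. Take $p=(1,\dots,1)$ and $f=-Np$. For small $|t|$, the pair $(p+tp^0,tz^0)$ is a solution with $u=0$, and hence is maximal.

(c) Let $\kappa=\min(\sin\phi,\cos\phi)$ and $\sigma=(\cos^2\phi-\kappa^2)^{1/2}$. With $e_1,\dots,e_6$ the unit vectors of $R^6$, take the system at rest with

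$$N=[\,\kappa e_1+\sigma e_2+(\sin\phi)e_3\quad e_4\,],\qquad T_1=[e_1\ e_5],\qquad T_2=[e_2\ e_6].$$

Let $\mu_1=\mu_2=\mu\equiv\kappa+\sin^2\phi/\kappa$, which equals $\psi(\phi)$. The angle between $L_n$ and $L_t$ is $\phi$. Since $N$ and $T$ each have orthonormal columns, $\Lambda=\mu$.

Put $u^0=(\sin\phi)e_1-\kappa e_3$ and $f=u^0-e_4/\mu$. For $0\le\lambda\le\kappa/\sin\phi$, the forces

$$p=(\lambda,\,1/\mu),\qquad z_1=(-\mu\lambda,\,0),\qquad z_2=(-\sigma\lambda,\,0)$$

give $u=(1-\lambda\sin\phi/\kappa)u^0$. Then $a=0$, $s_2=0$, $|z_2|\le1=\mu p_2$, and $s_1$ is a nonnegative multiple of $(1,0)$. So these are solutions. They are maximal because $N$ has independent columns. Q.E.D.

### A block on a table

Consider a homogeneous block of unit mass, with base $[-1,1]^2$ and height $2h\le2$. It touches a plane at its four corners, with friction coefficient $\mu$. Its moments of inertia are $k^2=(1+h^2)/3$ about the horizontal axes and $2/3$ about the vertical axis. A friction force acts at distance $h$ below the center of mass, so

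$$\cos^2\phi=\frac{h^2}{h^2+k^2}=\frac{3h^2}{1+4h^2}.$$

A normal resultant with total force $P$ and first moment $\ell\in R^2$ has $\|w\|^2=P^2+|\ell|^2/k^2\ge P^2+\frac32|\ell|^2$. Up to symmetry, the three entries of $p^B(w)$ indexed by $B$ are

$$(\ell_1+\ell_2)/2,\qquad(P-\ell_1)/2,\qquad(P-\ell_2)/2 .$$

An eigenvalue computation gives $\|p^B(w)\|^2\le\frac12(1+1/\sqrt3)\|w\|^2$.

The nonzero eigenvalues of $TT^T$ are $4(1+h^2/k^2)\le10$ and $12$. By the Cauchy–Schwarz inequality,

$$\Lambda^2\le(6+2\sqrt3)\,\mu^2 .$$

For a cube, $\psi^2=8/5$, and Theorem 3 applies whenever $\mu\le0.4$. For $h=1/5$ we have $\psi^2=29/3$, and it applies whenever $\mu\le1$.

## 6 Flat Contact Patches

### The limit set

Consider independent flat patches, as in Section 5, and suppose that $\beta$ is affine along each of them. Then $\mathcal P(w)$ consists of all ways of sharing the load that preserve the total normal force and the center of pressure on each patch.

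Fix one patch, with contact set $\Omega\subset R^2$, uniform coefficient $\mu$, total normal force $P>0$ and center of pressure $x_0$. Let $J$ be the rotation through $\pi/2$, and write $x\times z=(Jx)^Tz$. The sliding velocity has the form

$$s(x)=v+\omega J(x-x_0).$$

For a system at rest, $s(x)$ will denote the tangential acceleration, which has the same form.

From now on $\Omega$ may be any compact set. A *distribution* is a finite family of points $x_j\in\Omega$ with weights $\lambda_j>0$ such that $\sum\lambda_j=1$ and $\sum\lambda_jx_j=x_0$. The *limit set* $\mathcal L\subset R^3$ consists of all force–torque pairs

$$\sum_j\big(z_j,\ (x_j-x_0)\times z_j\big),\qquad|z_j|\le\lambda_j,$$

over all distributions. It is a section of the convex hull of a compact set, so it is compact and convex. Its support function is

$$H(v,\omega)=\max\sum_j\lambda_j|s(x_j)|,$$

where the maximum is over distributions.

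In a maximal solution, the friction wrench of the patch lies in $\mu P\mathcal L$, and its product with $(v,\omega)$ is $-\mu PH(v,\omega)$. This is the normality rule of Goyal, Ruina and Papadopoulos [9], with $\mu P\mathcal L$ in place of the set belonging to one prescribed pressure distribution.

Since $|s(x)|$ is convex in $x$, we have $H(v,\omega)\ge|v|$. For the same reason, $H$ is unchanged when $\Omega$ is replaced by its convex hull (compare [5, Proposition 1]). Adding contact points inside a patch therefore does not alter the law.

**Theorem 4** *Let $\Omega$ be compact, let $x_0$ be interior to $\operatorname{conv}\Omega$, and let $\rho^2$ be the maximum of $\sum_j\lambda_j|x_j-x_0|^2$ over all distributions. Then*

$$H(v,\omega)\le\sqrt{|v|^2+\rho^2\omega^2}, \tag{20}$$

*and $\rho$ cannot be replaced by a smaller nonnegative number. Moreover, the following are equivalent:*

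(i) *$\mathcal L$ is an ellipsoid;*

(ii) *equality holds in (20) for all $(v,\omega)$;*

(iii) *$\operatorname{conv}\Omega$ is a disk.*

*If this disk has center $o$ and radius $R$, then $\rho^2=R^2-|x_0-o|^2$.*

**Proof.** Take $x_0=0$, and note that $\rho>0$. We have $H(v,0)=|v|$, so by homogeneity and symmetry it suffices to treat $\omega=1$. Then $|s(x)|=|x-y|$, where $y=Jv$ is the center of rotation. For every distribution,

$$\sum_j\lambda_j|x_j-y|\le\Big(|y|^2+\sum_j\lambda_j|x_j|^2\Big)^{1/2}\le\big(|y|^2+\rho^2\big)^{1/2}. \tag{21}$$

This proves (20).

The maximum of $\sum\lambda_j|x_j|^2$ is a concave function of the prescribed barycenter. It has a supergradient $2o$ at the interior point $0$. Hence

$$|x|^2\le\rho^2+2o^Tx\qquad\text{for all }x\in\Omega. \tag{22}$$

For $y\in R^2$, let $\Gamma_y$ be the circle $|x|^2=\rho^2+2y^Tx$. Its center is $y$ and its squared radius is $|y|^2+\rho^2$. By (22), $\Omega$ lies in the disk bounded by $\Gamma_o$, and a distribution attains $\rho^2$ exactly when it is supported on $\Gamma_o$. Therefore *equality holds throughout (21) exactly when the distribution is supported on $\Gamma_o\cap\Gamma_y$.* In particular, (20) is an equality for $y=o$, so $\rho$ cannot be decreased.

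Clearly (ii) implies (i). If (i) holds, then $H^2$ is a quadratic form, because $\mathcal L=-\mathcal L$. Since $H(v,\omega)\ge|v|=H(v,0)$, this form is $|v|^2+r^2\omega^2$ for some $r\ge0$. Equality at $y=o$ gives $r=\rho$, which is (ii).

For $y\ne o$, the set $\Gamma_o\cap\Gamma_y$ consists of the two ends of the chord of $\Gamma_o$ through $0$ perpendicular to $y-o$. The origin lies strictly between them. Thus (20) is an equality at $y$ if and only if both ends belong to $\Omega$. As $y$ varies, these ends cover $\Gamma_o$. So (ii) is equivalent to $\Gamma_o\subset\Omega$, and this implies (iii).

Conversely, suppose that $\operatorname{conv}\Omega$ is a disk with center $o$ and radius $R$. Then $\Omega$ contains its boundary circle. We have $|x|^2\le R^2-|o|^2+2o^Tx$ on $\Omega$, with equality on that circle. Hence $\rho^2=R^2-|o|^2$, this $o$ can be used in (22), and $\Gamma_o\subset\Omega$. Q.E.D.

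The proof shows that on a disk the maximum is attained by two point contacts on the rim. The ellipsoidal law is thus realized by forces that obey Coulomb's law exactly.

Finite contact sets approximate this law. If $\operatorname{conv}\Omega$ lies between the disks of radii $r\le R$ about the origin, then monotonicity in $\Omega$ gives

$$|v|^2+\max(r^2-|x_0|^2,0)\,\omega^2\ \le\ H(v,\omega)^2\ \le\ |v|^2+(R^2-|x_0|^2)\,\omega^2 . \tag{23}$$

### The circular patch

Let $\Omega$ be the disk $|x|\le R$. The wrench of finitely many contact forces $(p_j,z_j)$ at points $x_j\in\Omega$ is described by

$$P=\sum p_j,\qquad\ell=\sum p_jx_j,\qquad Z=\sum z_j,\qquad\tau=\sum x_j\times z_j .$$

The *contact wrench cone* is the set of these wrenches with $|z_j|\le\mu p_j$ for all $j$.

**Corollary 3** *A wrench with $P>0$ belongs to the contact wrench cone of the disk if and only if $|Z|\le\mu P$, $|\ell|\le RP$ and*

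$$(P\tau-\ell\times Z)^2\le(\mu^2P^2-|Z|^2)(R^2P^2-|\ell|^2). \tag{24}$$

*The whole cone is the set on which the following $4\times4$ matrix is positive semidefinite:*

$$\begin{bmatrix}\mu P&Z^T&\tau\\ Z&\mu PI_2&\mu J\ell\\ \tau&\mu(J\ell)^T&\mu R^2P\end{bmatrix}.$$

**Proof.** For $P>0$, the center of pressure is $x_0=\ell/P$, and the torque about it is $\tau_0=\tau-x_0\times Z$. If $|x_0|<R$, Theorem 4 gives the condition
$$|Z|^2+\frac{\tau_0^2}{R^2-|x_0|^2}\le\mu^2P^2 .$$
If $|x_0|=R$, all the load is at $x_0$, and the conditions are $|Z|\le\mu P$ and $\tau_0=0$. Both cases agree with the three stated inequalities. These inequalities in turn say that the Schur complement of the block $\mu PI_2$ is positive semidefinite. For $P\le0$, both the cone and the matrix inequality admit only the zero wrench. Q.E.D.

Finally, consider one rigid body at rest on a fixed plane, touching it along this disk. A solution now consists of finitely many contact forces satisfying (1)–(4), with nonnegative normal acceleration on the whole disk. It is maximal if its distribution attains $H$, or if $P=0$. Existence carries over to this setting, but small friction no longer ensures uniqueness.

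**Proposition 2** (a) *For every load and every $\mu>0$, the body has a maximal solution.*

(b) *Suppose that at some rim point $x_0$, the rotations about the tangent to the rim and about the normal to the plane are not orthogonal in the kinetic energy metric. Then for every $\mu>0$ there is a load having two maximal solutions with different accelerations.*

**Proof.** (a) Apply Theorem 2 to the vertices of an inscribed regular $k$-gon. The resulting acceleration satisfies $(u^k-f)^Tu^k\le0$, so $\|u^k\|\le\|f\|$. Pass to a subsequence along which $u^k$, and hence the contact wrench $u^k-f$, converges.

The limiting normal acceleration is an affine function that is nonnegative on the disk, and the limiting normal resultant does no work against it. By Corollary 3 the contact wrench cone is closed, so the limiting wrench is produced by finitely many forces in their friction cones. These satisfy (3). If $P=0$ we are done. Otherwise (23) gives, in the limit, $\sum z_j^Ts(x_j)=-\mu PH(v,\omega)$. Since

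$$\sum z_j^Ts(x_j)\ge-\mu\sum p_j|s(x_j)|\ge-\mu PH(v,\omega),$$

both inequalities are equalities. They give (5) and maximality.

(b) Let $u_s$ be the unit rotation about the normal through $x_0$. Let $u_t$ be the rotation about the tangent whose normal velocity at $x$ is $R-e^Tx$, where $e=x_0/R$. In the scaled coordinates, $\kappa\equiv u_t^Tu_s\neq0$. Let $w_0$ be the scaled wrench of a unit normal force at $x_0$, and take $f=tu_s-w_0$ with $t\kappa<0$.

That single force gives a solution with acceleration $tu_s\ne0$. It is maximal, because only a point load has its center of pressure on the rim.

On the other hand, as $t\to0$, the wrench $-f=w_0-tu_s$ has
$$P=1+O(t),\qquad \ell=x_0+O(t),\qquad Z=O(t),\qquad \tau=O(t).$$
Its product with $u_t$ is $RP-e^T\ell=|t\kappa|$. Hence $R^2P^2-|\ell|^2=2R|t\kappa|+O(t^2)$, whereas the left side of (24) is $O(t^2)$. For small $|t|$, Corollary 3 shows that $-f$ lies in the contact wrench cone. So there is also a solution with $u=0$, and it is maximal. Q.E.D.

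## 7 Concluding Remarks

We have shown that the QVI of [14] contains a rule for sharing the load among redundant contacts. The rule is an optimistic one. When elasticity governs the load sharing, a real system may follow another Coulomb solution. In particular, Corollary 2(b) is not a certificate of strong stability. The opposite, worst-case view of indeterminate supports was studied by Chernous'ko [6].

Theorem 2 strengthens both existence theorems for friction cones in [14]. It removes positive definiteness from the result on the QVI, and it produces a maximal solution under the hypothesis that previously gave some solution. Theorem 3 dispenses with the independence of the normal wrenches used in [4, 10, 18]. The rod example shows that this is impossible without a selection rule. The maximum dissipation model of Preclik, Eibl and Rüde [17] is of a different kind: it changes the friction law at each contact and, as its authors note, leaves the indeterminacy due to redundancy unaffected.

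The ellipsoids in [12] are fitted to a prescribed pressure distribution, with torque radius $2R/3$ for a uniformly loaded disk. The ellipsoid of Theorem 4 is exact, and its torque radius $(R^2-|x_0-o|^2)^{1/2}$ depends on the center of pressure. Two-point supports on a disk appeared as extremal distributions in the work of Peshkin and Sanderson on pushing [16]. Caron, Pham and Nakamura [5] found the wrench cone of a rectangle with friction pyramids, and Corollary 3 is a counterpart for the disk with the exact cone. A semidefinite representation with auxiliary variables can also be derived from the theory of Lorentz-positive maps [11]. The one given here needs none.

Two questions are left open. One is whether the rule determines a unique motion over an interval of time when $N^TT\ne0$. The other is whether, without (14), every maximal acceleration of the all-rolling problem is a limit of dilatant ones.
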